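# A Complexity Dichotomy for Linear Programs with a Two-Dimensional Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasibility of linear programs with one additional constraint $T(x)\notin\operatorname{int}D$. Here $T$ is an affine mapping into $\mathbb R^2$, and $D$ is any fixed closed convex set with interior points and without lines, given by a membership oracle. We describe an outer approximation method with the following property. If it takes $N$ iterations on some instance of size $L$, then 3-SAT with $\log_2N-O(\log L)$ variables reduces, nonuniformly, to instances of size $L^{O(1)}$ with the same $D$. Under the nonuniform Exponential Time Hypothesis relative to the oracle, the problem is therefore polynomially solvable if and only if this one method is polynomial. Both cases occur for smooth sets. A bounded $D$ with $C^{2,\alpha}$ boundary is NP-hard under nonuniform reductions, while there exist (non-explicit) positively curved $C^2$ sets for which the method is polynomial on all instances. In arbitrary dimension, the same reduction exists for every polytope $D$ with $N$ facets and an extended formulation of size $L$.

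**Key words.** Reverse convex program, outer approximation, computational complexity, extended formulation.

## 1. Introduction

A single reverse convex constraint turns a linear program into a hard global optimization problem (see, e.g., Hillestad & Jacobsen [12], Tuy [23], Freund & Orlin [10]). It is natural to look for constraints which do not have this effect. Thach, Burkard & Oettli [22] investigated the problem

$$\min\{f(x):x\in G,\ T(x)\notin\operatorname{int}D\},\tag{1.1}$$

where $G\subseteq\mathbb R^n$ is compact and $D$ is a closed convex set in the plane. By passing to the polar of $D$ they reduced it to a sequence of problems

$$\min\{f(x):x\in G,\ \langle t,T(x)\rangle\ge\alpha\}.\tag{1.2}$$

Their aim was the principle that (1.1) is easy whenever (1.2) is easy. They proved that their outer approximation method is finite when the constraint is slightly relaxed.

Related principles have since been established for approximate solutions (Goyal & Ravi [11]) and for randomly perturbed instances (Kelner & Nikolova [16]). For exact feasibility the principle clearly holds if $D$ is a rational polygon. Unless P = NP, it fails if $D$ is bounded by a parabola (Pardalos & Vavasis [20]) or by a hyperbola (Matsui [17]). For which $D$ does it hold?

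The two hardness proofs depend on the equation of the curve. Lower bounds for general curves, such as those of Daskalakis *et al.* [6], count calls of a black box, and so do not apply to an algorithm which can read the inequalities defining $G$. Bodirsky *et al.* [4] study semialgebraic constraints which may be imposed any number of times. We know of no earlier classification which covers a single constraint with an arbitrary convex $D$.

In this paper we fix a closed convex set $D\subseteq\mathbb R^2$ with nonempty interior. We exclude only the plane, half-planes and strips, so that $D$ contains no line. An oracle tells whether a rational point lies in $\operatorname{int}D$. After a bound on $f$ is absorbed into $G$, the decision version of (1.1) reads

$$\text{is there an }x\in G\text{ with }T(x)\notin\operatorname{int}D\,?\tag{F}$$

An instance is called *linear* if $G$ is a nonempty polytope given by rational inequalities and $T$ is rational and affine.

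Our main result (Theorem 3.1) concerns one simple outer approximation method for (F). Any linear instance on which it takes $N$ iterations can be turned into a reduction from 3-SAT with almost $\log_2N$ variables. The reduction keeps $D$ fixed and increases the size of the instance only polynomially. It is nonuniform: it uses an advice string, which depends on the slow instance but not on the formula. Under the nonuniform Exponential Time Hypothesis relative to the oracle, no algorithm is therefore polynomial on the linear instances unless this method is.

The difficulty is that nothing is known about the slow instance except that its image comes close to $\partial D$ in many places. We have to push the image across $\partial D$ at one of these places if a given formula is satisfiable, using few linear inequalities. For this purpose we construct a linear system which reads the binary digits of a point that is only approximately extreme, and which amplifies the error by a polynomial factor only.

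Section 2 contains this construction. In Section 3 we state the method and prove the main result. In Section 4 we turn to smooth sets and show that tractability can occur for class $C^2$, while class $C^{2,\alpha}$ forces hardness. Section 5 treats polytopes in higher dimensions and lists what remains open.

## 2. Reduction of Satisfiability to the Removal of Nearly Extreme Points

A *description* of a polyhedron $R\subseteq\mathbb R^k$ consists of a rational system of linear inequalities and a rational affine mapping of its solution set onto $R$. *Size* means encoding length. We use some standard facts (Balas [1], Schrijver [21]). Descriptions of intersections, of polars and of convex hulls of two polytopes can be computed in polynomial time. If $R$ is a polytope, its vertices have polynomial size and the solution set can be taken bounded.

Logarithms have base 2, and $[\,\cdot\,]$ denotes the indicator of a statement. In this section all constants are absolute, and $d$ is an integer larger than a suitable constant $d_0$.

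**DEFINITION 2.1.** Let $R$ be a polytope and $\xi$ an affine function. The *width* of $t\in R$ is

$$w(t):=\max\{|\xi(t+u)-\xi(t)|:\ t+u\in R,\ t-u\in R\}.$$

Thus $w(t)$ measures the Macbeath region $R\cap(2t-R)$, and vertices have width 0. We want to extract the digits of $\xi(t)$ nearly down to the scale $w(t)$. The tool is the correspondence between communication protocols and linear descriptions (Yannakakis [25], Faenza *et al.* [7]).

**DEFINITION 2.2.** A function $F(y,z)$ of two strings $y,z\in\{0,1\}^d$ is *simple* if it is a sum of $d^{O(1)}$ terms $b(z)\,[y\in A]$ with $b\ge0$ and $A\subseteq\{0,1\}^d$. We write $F\preceq F'$ if $F'-F$ is simple.

Products of two simple functions are simple, and so are nonnegative combinations of $d^{O(1)}$ simple functions. We shall nest these operations only a bounded number of times.

Suppose that two parties, holding $y$ and $z$, exchange $O(\log d)$ bits by a deterministic protocol. The pairs $(y,z)$ with a given transcript form a product set. Hence:

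$$\text{a nonnegative function determined by }z\text{ and the transcript is simple.}\tag{2.1}$$

We need one known result. There is a protocol which, given two different $\nu$-bit strings, finds the first position where they differ with error probability at most $\eta$. It uses $O(\log(\nu/\eta))$ bits of communication and $O(\log(\nu/\eta))$ public random bits. The bound on the communication comes from noisy binary search (Feige *et al.* [8], Nisan [19]; see also Barak *et al.* [2]). The bound on the random bits comes from Newman [18].

An upper bound on the error probability is not enough for us, since we need a bound in the order $\preceq$. We therefore apply this protocol only to strings of $O(\log d)$ bits, obtained by hashing along a tree as in Wegman & Carter [24].

**LEMMA 2.1.** *There is a protocol with $O(\log d)$ bits of communication and $d^{O(1)}$ possible values of its public randomness, whose output $\tau\in\{1,\dots,d\}\cup\{\infty\}$ has the following properties. If $\tau<\infty$ then $y_\tau\ne z_\tau$. Moreover,*

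$$\Pr(\tau>s)\preceq\tfrac1{18}+d\,[y_s=z_s]\qquad(s=1,\dots,d).\tag{2.2}$$

*Proof.* Let $r:=\lceil\sqrt{\log d}\,\rceil$, $H:=\lceil\log d/\log r\rceil$ and $\eta:=(\log d)^{-2}$. Choose a prime $q$ between $(\log d)^4$ and $2(\log d)^4$.

Each party writes its string, padded with zeros, on the leaves of the complete $r$-ary tree of height $H$. Independent uniform elements $\alpha_1,\dots,\alpha_H\in\mathbb F_q$ are drawn publicly. A node of height $l$ whose children have the labels $c_0,\dots,c_{r-1}$ gets the label $\sum_ic_i\alpha_l^i\in\mathbb F_q$. Each node thus has two labels, one for each party.

The parties start at the root $v_H$. At $v_l$ they apply the protocol quoted above, with error $\eta$ and fresh random bits, to their lists of labels of the children. They move to the child $v_{l-1}$ which it reports as the first one with different labels. If the lists are equal, the child may be arbitrary. At the leaf $v_0$ they exchange their bits. They output $\tau:=v_0$ if the bits differ, and $\tau:=\infty$ otherwise. Each level takes $O(\log\log d)$ bits of communication and randomness, and $H=O(\log d/\log\log d)$.

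To prove (2.2), fix $s$ and let $a_l$ be the ancestor of height $l$ of the leaf $s$. Define the indicators

- $M_l$: the two labels of $a_l$ agree;
- $C_l:=M_l(1-M_{l-1})$;
- $Y_l$: some child of $v_l$ has different labels, and $v_{l-1}$ is not the first such child;
- $B_l$: the two labels of $v_l$ agree, or $v_l$ lies to the right of $a_l$.

Then $M_0=[y_s=z_s]$, $B_H=M_H$ and $B_0=[\tau>s]$. For $1\le l\le H$ we have

$$M_l\le M_{l-1}+C_l,\qquad B_{l-1}\le B_l+M_{l-1}+Y_l.\tag{2.3}$$

The first inequality is clear. For the second, suppose that its right side is 0. The labels of $v_l$ differ, so those of some child differ, and $v_{l-1}$ is the first such child. If $v_l$ is to the left of $a_l$, then $v_{l-1}$ is to the left of $a_{l-1}$. If $v_l=a_l$, then $a_{l-1}$ is itself a child with different labels. In both cases $B_{l-1}=0$.

Fix the randomness. The terms of each single inequality in (2.3) are determined by $z$, the transcript and $O(r)$ labels of the holder of $y$. These labels can be sent with $O(\log d)$ further bits. By (2.1), the indicators are simple and (2.3) holds with $\preceq$. Summation gives

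$$[\tau>s]\preceq\sum_{l=0}^HM_l+\sum_{l=1}^HY_l\preceq(H+1)\Big(M_0+\sum_{l=1}^HC_l\Big)+\sum_{l=1}^HY_l.\tag{2.4}$$

Given $\alpha_1,\dots,\alpha_{l-1}$, the probability of $C_l=1$ is at most $r/q$, because a nonzero polynomial of degree less than $r$ has fewer than $r$ roots. This probability depends on $y$ only through the labels of the children of $a_l$. By (2.1) and averaging, $\mathbb E\,C_l\preceq r/q$.

Likewise, fix all randomness except that of the step at $v_l$. The probability of $Y_l=1$ is then at most $\eta$. It is determined by $z$, the earlier transcript and the labels of the children of $v_l$. Hence $\mathbb E\,Y_l\preceq\eta$.

For large $d$ we have $H+1\le d$ and $(H+1)Hr/q+H\eta\le1/18$. Averaging (2.4) proves (2.2). $\square$

Put $\bar y:=\sum_sy_s2^{-s}$ and $\ell:=\lceil2\log d\rceil$. Call a string *regular* if it does not contain $\ell+1$ consecutive equal digits. The fraction of irregular strings is at most $d2^{-\ell}\le1/d$. From now on the argument $z$ ranges over regular strings only.

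**LEMMA 2.2.** *There is a function $p(y,z)$ with $0\preceq p\preceq1$ such that*

$$\frac{2^{-s}}{32d^2}\,[y_s\ne z_s]\preceq(2p-1)(\bar y-\bar z)\qquad(s=1,\dots,d).\tag{2.5}$$

*Proof.* Divide the positions into blocks by cutting after every $s\le d-2$ with $z_{s+1}\ne z_{s+2}$. Let $n_i$ be the last position of block $i$. Since $z$ is regular, the block containing $s$ ends no later than $s+\ell$. The holder of $z$ can thus name a block and learn the digits of $y$ in it with $O(\log d)$ bits. Let

$$\Delta_i:=\sum_{s\text{ in block }i}(y_s-z_s)2^{-s},\qquad W:=\sum_i|\Delta_i|.$$

If $y$ and $z$ differ in block $i$, then $|\Delta_i|\ge2^{-n_i}$. After a cut, $z$ continues with 01 or 10. Therefore

$$\Big|\sum_{i>j}\Delta_i\Big|\le\tfrac34\,2^{-n_j},\qquad\sum_{i>j}|\Delta_i|\le2^{-n_j}.\tag{2.6}$$

Run the protocol of Lemma 2.1. If $\tau$ lies in block $j$, let the holder of $z$ learn that block of $y$, and put $\sigma:=\operatorname{sign}\Delta_j$. If $\tau=\infty$, put $\sigma:=1$. By (2.1), $p:=\Pr(\sigma=1)$ satisfies $0\preceq p\preceq1$.

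With $U:=\sum_{i:\,n_i<\tau}|\Delta_i|$ we claim that

$$\sigma(\bar y-\bar z)-\tfrac18W+\tfrac98U\ge0.\tag{2.7}$$

For $\tau=\infty$ this holds because $U=W$. Otherwise (2.6) gives $\sigma(\bar y-\bar z)\ge|\Delta_j|/4-U$ and $W\le U+2|\Delta_j|$, and (2.7) follows.

Fix the randomness, $z$ and the transcript. The left side of (2.7) is then a constant plus one function of each block of $y$ that has not been learned. The argument just given shows that it is nonnegative for *all* values of these blocks, whether or not they are consistent with the transcript. Move the minimum of each summand into the constant. This gives at most $d+1$ nonnegative terms, each determined by $z$, the transcript and at most one more block. By (2.1), the left side of (2.7) is simple. Averaging yields

$$\tfrac18W\preceq(2p-1)(\bar y-\bar z)+\tfrac98\,\mathbb E\,U.\tag{2.8}$$

For $s$ in block $i$, let $g_s:=|\Delta_i|$ if $s$ is the first position of that block where $y$ and $z$ differ, and $g_s:=0$ otherwise. Each $g_s$ is simple, $g_s[y_s=z_s]=0$, and $\sum_sg_s=W$. By (2.2),

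$$\mathbb E\,U=\sum_i\ \sum_{s\text{ in block }i}g_s\Pr(\tau>n_i)\preceq\sum_sg_s\Pr(\tau>s)\preceq\tfrac1{18}W.$$

With (2.8) we get $W/16\preceq(2p-1)(\bar y-\bar z)$. Finally $2^{-s-\ell}[y_s\ne z_s]\preceq W$, block by block, and $2^\ell\le2d^2$. $\square$

**LEMMA 2.3.** *Let the polytope $R$ and the rational affine function $\xi$ be described in size at most $L$, with $\xi(R)\subseteq[0,1)$. Let $z(t)$ be the string of the first $d$ binary digits of $\xi(t)$. There is a polytope $K\subseteq R\times[0,1]^d$ with a description of size $(Ld)^{O(1)}$ such that*

(i) *$(t,z(t))\in K$ for all $t\in R$;*

(ii) *if $(t,\beta)\in K$ and $z(t)$ is regular, then*

$$|\beta_s-z_s(t)|\le64d^2\,2^s\,(w(t)+2^{-d})\qquad(s=1,\dots,d).$$

*Proof.* Write $R=\pi(Q)$, where $\pi$ is affine and $Q$ is a polytope given by inequalities. Put

$$\rho(x,y):=\xi(\pi(x))-\bar y,\qquad\Omega:=\{(x,y)\in Q\times\{0,1\}^d:\ 0\le\rho(x,y)\le2^{-d}\}.$$

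Let $\mathcal A$ consist of the whole cube, the sets $\{y_s=0\}$ and $\{y_s=1\}$, and all sets $A$ which occur in the representations of $p$, of $1-p$ and of the $d$ differences in (2.5). A *feature* is a function $[y\in A]\,g$ on $\Omega$, where $A\in\mathcal A$ and $g$ is one of $1$, $\rho$, $2^{-d}-\rho$, or the slack of an inequality of $Q$. There are $(Ld)^{O(1)}$ features.

Let $\Lambda$ be the set of nonnegative points in the affine hull of the feature vectors of all points of $\Omega$. For fixed $y$ the features are affine in $x$, and $x$ ranges over a polytope of polynomial size. The affine hull is therefore spanned by rational vectors of polynomial size, and $\Lambda$ has a description of size $(Ld)^{O(1)}$.

A point of $\Lambda$ is the vector of integrals of the features under a finitely supported *signed* measure $\mu$ on $\Omega$ of total mass 1. We write $\mu(F)$ for the integral of $F$. By Farkas' lemma, an affine function which is nonnegative on $Q$ is a nonnegative combination of 1 and the slacks. Hence

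$$t:=\mu(\pi(x)),\qquad\beta:=\mu(y)$$

are linear functions of the point of $\Lambda$, and $(t,\beta)\in R\times[0,1]^d$. Let $K$ be the image of $\Lambda$. Point masses give (i).

For (ii), put $z:=z(t)$, $p:=p(\cdot,z)$ and $u:=\mu\big(p\,(\pi(x)-t)\big)$. For every affine $g$ which is nonnegative on $R$,

$$\begin{aligned}g(t+u)&=\mu\big(p\,g(\pi(x))\big)+g(t)\,\mu(1-p)\ge0,\\ g(t-u)&=\mu\big((1-p)\,g(\pi(x))\big)+g(t)\,\mu(p)\ge0.\end{aligned}$$

So $t\pm u\in R$, and therefore $|\mu(p\,(\xi(\pi(x))-\xi(t)))|\le w(t)$. Now

$$\xi(\pi(x))-\xi(t)=(\bar y-\bar z)+\rho-(\xi(t)-\bar z).$$

Both $\mu(p\rho)$ and $\mu(p)(\xi(t)-\bar z)$ lie in $[0,2^{-d}]$. It follows that $|\mu(p\,(\bar y-\bar z))|\le w(t)+2^{-d}$. The same holds with $1-p$ in place of $p$. Thus

$$\mu\big((2p-1)(\bar y-\bar z)\big)\le2(w(t)+2^{-d}).$$

By the choice of $\mathcal A$, the measure $\mu$ preserves the inequalities (2.5). Since $\mu([y_s\ne z_s])=|\beta_s-z_s|$, this proves (ii). $\square$

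It remains to apply a Boolean formula to the digits. We use the standard linear inequalities for its gates (see Yannakakis [25]; their sensitivity to small errors is studied by Hrubeš [13]). Formulas in 3-CNF are assumed to have no repeated clauses.

**THEOREM 2.1.** *Let the polytope $R\ni0$ and the rational affine function $\xi$ be described in size at most $L$, with $\xi(R)\subseteq[0,\frac12]$. Let $X\subseteq R$ be a set of points of width at most $2^{-d}$ whose values under $\xi$ are pairwise at least $2^{-d}$ apart. Let $1\le m\le\log|X|-10\log d$.*

*Given an advice string of length $(Ld)^{O(1)}$, one can compute from any 3-CNF formula $\Phi$ in $m$ variables, in time $(Ld)^{O(1)}$, a description of a polytope $R_\Phi$ with $0\in R_\Phi\subseteq R$ such that*

(i) *if $\Phi$ is unsatisfiable, then $R_\Phi=R$;*

(ii) *if $\Phi$ is satisfiable, then $X\not\subseteq R_\Phi$.*

*Proof.* Note that $|X|\le2^d$, so $m\le d$. Add to $\xi$ a random multiple of $2^{-d}$ in $[0,\frac12)$. Each $z(t)$ is then uniform on $2^{d-1}$ strings, and so is irregular with probability at most $2/d$. Fix a shift for which $z(t)$ is regular for at least half of the points $t\in X$. These strings are distinct.

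Let $b:=d-\lceil9\log d\rceil$, and let $S$ be the set of their prefixes of length $b$. Then $|S|\ge|X|/(4d^9)\ge2^{m+1}$.

A random affine mapping $\mathbb F_2^b\to\mathbb F_2^m$ has pairwise independent uniform values. By Chebyshev's inequality, the image of $S$ misses a given point with probability at most $2^m/|S|\le1/2$. Hence there are affine mappings $\varphi_0,\dots,\varphi_m$ such that the sets $\varphi_i(S)$ cover $\mathbb F_2^m$. The advice consists of these mappings, the shifted $\xi$, and a description of the polytope $K$ of Lemma 2.3.

Given $\Phi$, put $\Psi:=\bigvee_i\Phi\circ\varphi_i$. If $\Phi$ is unsatisfiable, $\Psi$ vanishes identically. Otherwise $\Psi$ equals 1 somewhere on $S$. A parity of $b$ bits has a formula with $O(b^2)$ leaves over $\{\wedge,\neg\}$, so $\Psi$ has such a formula with $O(d^6)$ leaves.

If $\Psi$ equals 1 on the prefix of $z(0)$, then $\Phi$ is satisfiable, and we output $R_\Phi:=\{0\}$. Otherwise take $(t,\beta)\in K$, use $\beta_1,\dots,\beta_b$ as the inputs of $\Psi$, and introduce a variable $g$ for each gate. A negation with input $a$ gives $g=1-a$. A conjunction with inputs $a,a'$ gives

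$$\max\{0,a+a'-1\}\le g\le\min\{a,a'\}.$$

Require the output to be 0, and let $R_\Phi$ be the projection onto $t$. By Lemma 2.3(i), we have $0\in R_\Phi$, and (i) holds.

For (ii), take $t\in X$ such that $z(t)$ is regular and $\Psi$ equals 1 on its prefix. If $(t,\beta)\in K$, then Lemma 2.3(ii) gives $|\beta_s-z_s(t)|\le128d^{-7}$ for $s\le b$. The deviation of a gate from its Boolean value is at most the sum of the deviations of its inputs. So the output is at least $1-O(1/d)>0$, and $t\notin R_\Phi$. $\square$

## 3. A Solution Method and Its Optimality

We first normalize $D$. After a rational translation, $0\in\operatorname{int}D$. The polar $E:=D^\circ$ is compact and, as in [22],

$$v\notin\operatorname{int}D\iff\langle t,v\rangle\ge1\ \text{ for some }t\in E.\tag{3.1}$$

We may assume that $D$ is bounded. Indeed, since $D$ contains no line, $E$ has a rational interior point $t^0$. By (3.1), the mapping $v\mapsto v/(1-\langle t^0,v\rangle)$ takes $\operatorname{int}D$ onto the interior of the bounded set $(E-t^0)^\circ$. Its inverse is $v\mapsto v/(1+\langle t^0,v\rangle)$. In either direction, an instance on which the denominator is not always positive is feasible. Any other linear instance is carried to a linear instance by homogenization. So the two problems are polynomially equivalent.

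Let $S_r:=[-r,r]^2$, and fix an integer $\kappa$ with $S_{1/\kappa}\subseteq\operatorname{int}D$ and $D\subseteq\operatorname{int}S_\kappa$. Constants may now depend on $D$. We write $h_C$ for the support function of a set $C$.

The method applies to more than linear instances.

**DEFINITION 3.1.** A class of instances $(G,T)$, each named by a bit string, is *efficient* if the following holds. For a string of length $L$, the set $\operatorname{conv}T(G)$ is a polytope with rational vertices of size $L^{O(1)}$. One polynomial algorithm finds, from the string and a rational vector $a$, a point of $T(G)$ of size $L^{O(1)}$ which maximizes $\langle a,\cdot\rangle$.

This is our form of the assumption that (1.2) is easy. The linear instances form an efficient class. We always take $L\ge2$.

Given an instance, put $P:=\operatorname{conv}(T(G)\cup S_{1/\kappa})$. The instance is infeasible if and only if $h_P<h_D$ in all directions. For a direction $a$ we can compute a maximizer $v(a)$ over $P$ which lies in $T(G)$ or is a corner of $S_{1/\kappa}$.

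We take the directions from the boundary of $S_1$, oriented counterclockwise. An *interval of depth $j$* is one of the $2^j$ equal closed parts of a side. The *apex* of $I=[a,a']$ is the point $q(I)$ with

$$\langle a,q(I)\rangle=h_P(a),\qquad\langle a',q(I)\rangle=h_P(a').$$

On $I$, the function $\langle\cdot,q(I)\rangle$ is the linear interpolant of $h_P$, and hence an upper bound for it.

**ALGORITHM 3.1.**

*Initialization.* Choose $j^*=L^{O(1)}$ so large that no interval of depth $j^*$ contains two edge normals of $P$. Put the four sides of $S_1$ on a stack.

*Iteration.* If the stack is empty, terminate: the instance is infeasible. Otherwise remove the top interval $I=[a,a']$.

*Step a.* If $v(a)$ or $v(a')$ is not in $\operatorname{int}D$, terminate: the instance is feasible.

*Step b.* If $q(I)\in\operatorname{int}D$ or $I$ has depth $j^*$, *discard* $I$.

*Step c.* Otherwise *split* $I$: put its two halves on the stack, the first half on top.

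*Comments*

The subdivision is the slope bisection rule of sandwich approximation (Burkard *et al.* [5]). In the language of [22], each point $v$ found in $\operatorname{int}D$ supplies a cut $\langle t,v\rangle\le1$ for $E$.

A point found in Step a outside $\operatorname{int}D$ belongs to $T(G)$. On a discarded interval we have $h_P<h_D$. This is clear if $q(I)\in\operatorname{int}D$. At depth $j^*$ it holds because $h_P=\max\{\langle\cdot,v(a)\rangle,\langle\cdot,v(a')\rangle\}$ on $I$. So the algorithm is correct. Each iteration takes polynomial time and at most three oracle calls.

For a linear instance and a linear objective $f$, bisection on the value of $f$ gives an exactly feasible $\eta$-optimal solution of (1.1). The number of runs is polynomial in $L$ and $\log(1/\eta)$.

We now examine what a long run says about the instance.

**LEMMA 3.1.** *Let $P$ be a polygon and let $q=q(I)\notin P$. If $\langle t,q\rangle\ge h_P(t)$, then $t$ lies in the cone spanned by $I$.*

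*Proof.* Write $t=\lambda a+\lambda'a'$, and let $v\in P$ maximize $\langle a,\cdot\rangle$. Then $\langle a,v-q\rangle=0$. Since $v\ne q$, also $\langle a',v-q\rangle<0$. From $\langle t,v-q\rangle\le0$ we get $\lambda'\ge0$. By symmetry $\lambda\ge0$. $\square$

**LEMMA 3.2.** *Suppose that Algorithm 3.1 takes $N$ iterations on an instance of size $L$ from an efficient class. Then there are a polygon $P'$ with $S_{1/\kappa}\subseteq P'\subseteq\operatorname{int}D$ and a set $\mathcal I$ of intervals of one depth $j<j^*$ on one side, such that*

$$N\le L^{O(1)}(|\mathcal I|+1)$$

*and the apex of each $I\in\mathcal I$ with respect to $P'$ lies outside $\operatorname{int}D$. The polygon $P'$ is determined by $P$ and two points of size $L^{O(1)}$. For a linear instance it has a description of size $L^{O(1)}$.*

*Proof.* At least $(N-4)/2$ intervals are split. Take a side which contains at least a quarter of them, and let $J$ be its initial segment covered by discarded intervals. Every split interval on this side lies in $J$, except possibly the at most $j^*$ ancestors of the last interval examined. Let $\mathcal I$ consist of the split intervals in $J$ of the most frequent depth. This gives the bound on $N$. If $\mathcal I$ is empty, take $P':=S_{1/\kappa}$.

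Otherwise let $v^0,v^1\in\operatorname{int}D$ be the maximizers tested at the two ends of $J$. Let $\Gamma$ be the boundary arc of $P$ from $v^0$ to $v^1$, and put $P':=\operatorname{conv}(\Gamma\cup S_{1/\kappa})$. The set $\operatorname{conv}\Gamma$ is a point, a segment, or the part of $P$ on one side of the chord $v^0v^1$. This proves the last two assertions.

On $J$ we have $h_{P'}=h_P<h_D$, so the apices are unchanged. In any other direction the maximum over $\Gamma$ is attained at $v^0$ or $v^1$. Thus $h_{P'}<h_D$ in all directions. $\square$

**THEOREM 3.1.** *For every $D$ there is a constant $c$ with the following property. Suppose that Algorithm 3.1 takes $N$ iterations on some linear instance of size $L$, and let*

$$1\le m\le\log N-c\log L.$$

*Given an advice string of length at most $L^c$, one can compute from any 3-CNF formula $\Phi$ in $m$ variables, in time $L^c$, a linear instance of (F) with the same $D$ which is feasible if and only if $\Phi$ is satisfiable.*

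*Proof.* Take $P'$, $\mathcal I$ and $j$ from Lemma 3.2. Put $h:=h_{P'}$ and $R:=(P')^\circ$. Then $E\subseteq R\subseteq S_\kappa$. On the boundary of $S_1$ we have $1/\kappa\le h\le2\kappa$, and $h$ is Lipschitz with constant $\kappa$ along each side.

For $I=[a,a']\in\mathcal I$ consider the cap

$$C_I:=\{t\in R:\langle t,q(I)\rangle\ge1\}.$$

It contains the boundary point $r_I:=a/h(a)$ of $R$. By (3.1) it also contains a point $t_I\in E$.

The caps are small. Every $t\in C_I$ satisfies $h(t)\le1\le\langle t,q(I)\rangle$. By Lemma 3.1, $t=\lambda\theta$ with $\theta\in I$ and

$$\frac1{\langle\theta,q(I)\rangle}\le\lambda\le\frac1{h(\theta)}.$$

Both denominators are at least $1/\kappa$ and differ from $h(a)$ by $O(2^{-j})$. So every cap has diameter at most $\delta:=c_12^{-j}$, for a constant $c_1$.

If $t_I+u$ and $t_I-u$ both lie in $R$, then one of them lies in $C_I$. Therefore

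$$t_I\pm u\in R\ \Longrightarrow\ \|u\|\le\delta.\tag{3.2}$$

Next we separate the points $t_I$ by one coordinate. The points $r_I$ have mutual distances $\Omega(2^{-j})$, because their directions differ by that much and their norms are bounded below. The boundary of $R$ consists of at most four arcs, on each of which one coordinate changes by at least $1/\sqrt2$ times the distance between any two points. Choose an arc containing at least a quarter of the $r_I$, and let $i$ be the index of its coordinate.

Along this arc keep every $c_2$-th point $r_I$, where $c_2$ is a large constant. Since $\|t_I-r_I\|\le\delta$, the corresponding points $t_I$ form a set $X\subseteq E$ with $|X|=\Omega(|\mathcal I|)$ whose $i$-th coordinates are pairwise at least $2\delta$ apart.

Put $\xi(t):=(t_i+\kappa)/(4\kappa)$, and choose the integer $d$ with $\delta/(4\kappa)\le2^{-d}<\delta/(2\kappa)$. Then $d=j+O(1)\le L^{O(1)}$. If $d\le d_0$, then $|\mathcal I|$ is bounded and there is nothing to prove for large $c$. Otherwise (3.2) shows that the hypotheses of Theorem 2.1 hold, with

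$$\log|X|-10\log d\ge\log N-O(\log L).$$

Given $\Phi$, compute $R_\Phi$ and output a linear instance with

$$T(G)=(R_\Phi)^\circ\cap S_\kappa.$$

If $\Phi$ is unsatisfiable, then $T(G)=P'\subseteq\operatorname{int}D$.

If $\Phi$ is satisfiable, some $t\in E$ lies outside $R_\Phi$. Since $0\in R_\Phi$, there is $v\in(R_\Phi)^\circ$ with $\langle t,v\rangle>1$, so $v\notin D$. The segment from 0 to $v$ meets $\partial D$ in a point of $T(G)$. Thus the instance is feasible. $\square$

To turn this into a lower bound we need a hypothesis.

> (H) There is $\gamma>0$ such that, for all large $m$, 3-SAT with $m$ variables requires circuits with at least $2^{\gamma m}$ wires, even if gates for the oracle of $D$ are allowed.

If membership in $\operatorname{int}D$ has circuits of polynomial size, (H) is just the nonuniform form of the Exponential Time Hypothesis of Impagliazzo & Paturi [14]. In general the oracle has to be mentioned, because the boundary of a convex set can store arbitrary information.

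**COROLLARY 3.1.** (i) *For every $D$, either Algorithm 3.1 is polynomial on the linear instances, or, for infinitely many $m$, 3-SAT with $m$ variables reduces to linear instances of (F) with time and advice $2^{o(m)}$.*

(ii) *Assume (H). If circuits of size $s(L)$ with oracle gates decide all linear instances of size at most $L$, then Algorithm 3.1 takes at most $(L\,s(L^c))^{O(1)}$ iterations on linear instances of size $L$. In particular, (F) is polynomially solvable on the linear instances if and only if Algorithm 3.1 is polynomial on them.*

*Proof.* Take $m:=\lfloor\log N-c\log L\rfloor$ in Theorem 3.1. If the algorithm is not polynomial, there are instances with $\log N/\log L\to\infty$. For these $L^c=2^{o(m)}$, which proves (i). In (ii), either $m$ is bounded above or $2^{\gamma m}\le L^{O(1)}+s(L^c)$. $\square$

**REMARK 3.1.** If we may leave the linear instances, the reduction is much easier. Start from a slow instance of any efficient class, and take $P'$, $\mathcal I$ and $j$ from Lemma 3.2. Number the intervals of depth $j$ in binary. Construct $\Psi$ as in Theorem 2.1, with $S$ the set of numbers of the members of $\mathcal I$. Now add to $P'$ every apex on whose number $\Psi$ equals 1.

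By Lemma 3.1 an apex matters only for the directions in its own interval, so these instances again form an efficient class. Hence, under (H), problem (F) is polynomial on every efficient class if and only if Algorithm 3.1 is. The enlarged polygon has no evident short description, which is why the linear case needs Section 2.

## 4. Reverse Convex Programs with a Smooth Boundary

By Corollary 3.1, the complexity for a given $D$ is found by counting apices. We begin with a case where there is an obvious reason for tractability.

**EXAMPLE 4.1.** Let $D$ be bounded, with edge normals $(1,2^{-i})$, $i=0,1,2,\dots$, and finitely many others, and with $h_D$ linear between consecutive normals. If $P'\subseteq\operatorname{int}D$, Lemma 3.1 shows that an interval on which $h_D$ is linear has its apex in $\operatorname{int}D$. Thus $|\mathcal I|=O(j+1)$ in Lemma 3.2, and Algorithm 3.1 is polynomial.

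On the other hand, a single point of sufficiently regular curvature makes the problem hard. This follows by rescaling the reduction of Pardalos & Vavasis [20].

**PROPOSITION 4.1.** *Suppose that in some affine coordinates $D$ coincides near the origin with $\{v_2\ge g(v_1)\}$, where $g(v_1)=v_1^2+O(|v_1|^{2+\alpha})$ and $\alpha>0$. Then (F) is NP-hard on the linear instances under polynomial reductions with advice. No advice is needed if the change of coordinates is computable to any precision in polynomial time.*

*Proof.* It is NP-hard to decide, for a linear instance, whether $\min_G(T_2-T_1^2)\le0$ (see [20], [17]). The minimum is attained at a vertex. So it is either at most 0 or at least $2\delta$, where $\delta=2^{-L^{O(1)}}$. Also $\|T\|\le M=2^{L^{O(1)}}$ on $G$.

Replace $T$ by $(\lambda T_1,\lambda^2(T_2-\delta))$. Choose $\lambda=2^{-L^{O(1)}}$ so small that the image lies in the given neighbourhood and the remainder $O((\lambda M)^{2+\alpha})$ is below $\lambda^2\delta/2$. The minimum of $v_2-g(v_1)$ on the image is then at most $-\lambda^2\delta/2$ in the first case, and at least $\lambda^2\delta/2$ in the second. Since $g$ is locally Lipschitz, polynomially many digits of the change of coordinates suffice to preserve the sign. $\square$

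This covers the product constraint $\langle c,x\rangle\cdot\langle d,x\rangle\le1$ of [22]. It also covers every bounded $D$ with $C^{2,\alpha}$ boundary, since the curvature is positive somewhere.

One might expect positive curvature alone to be enough. It is not. In the next theorem support functions are regarded as functions of the angle. Recall that $h\in C^2$ and $h+h''>0$ describe the convex bodies with $C^2$ boundary of positive curvature.

**THEOREM 4.1.** *Let $D_0$ be a convex body with $0\in\operatorname{int}D_0$ whose support function $h_0$ is of class $C^2$ and satisfies $h_0+h_0''>0$. Arbitrarily close to $h_0$ in the $C^2$ norm there is a function $h$ with $h+h''>0$ such that, for the body $D$ with support function $h$, Algorithm 3.1 is polynomial on every efficient class.*

*Proof.* We perturb $h_0$ at random on all scales. The estimate for one polygon is in the spirit of the gap estimates of Beier & Vöcking [3]. It is strong enough for a union bound over all descriptions; compare the counting argument of Fiorini *et al.* [9].

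Fix $\kappa$ for $D_0$. A polygon $P'$ of Lemma 3.2 is determined by the program of the class, the instance and two points. Encode such data by a bit string $\omega$, and call the polygon $P_\omega$. This indexing does not depend on $D$. Within one class, $|\omega|\le L^{O(1)}$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. For $j\ge2$ and $0\le i<2^j$, let $\psi_{ji}(\phi):=\psi(2^j\phi/(2\pi)-i)$, extended periodically. Its *core* is the arc corresponding to $[-\frac12,\frac12]$. The cores of level $j$ cover the circle, and functions of level $j$ with indices of equal parity have disjoint supports. Put

$$h:=h_0-\sum_{j\ge2}\varepsilon_j\sum_iZ_{ji}\psi_{ji},\qquad\varepsilon_j:=\varepsilon\,j^{-3}4^{-j},$$

where the $Z_{ji}$ are independent exponential variables of mean 1. The series converges uniformly almost surely.

The probability that some $Z_{ji}$ exceeds $3j$ is at most $\sum_{j\ge2}2^je^{-3j}<1/50$. If none does, the series converges in $C^2$ and has norm $O(\varepsilon)$. For small $\varepsilon$ we then have $h+h''>0$, and the same $\kappa$ serves for $D$.

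Call $(j,i)$ *tight* for $\omega$ if $h-h_{P_\omega}\le\varepsilon_j$ somewhere on the core of $\psi_{ji}$. Fix $\omega$, $j$ and a parity. We claim that

$$\Pr\big(h_{P_\omega}<h\text{ everywhere, and at least }\nu\text{ indices of this parity are tight}\big)\le(2/3)^\nu.\tag{4.1}$$

Condition on all variables of the other levels and of the other parity. For each remaining $i$, let $\zeta_i$ be the supremum of the values of $Z_{ji}$ for which $h_{P_\omega}<h$ on the support of $\psi_{ji}$, or 0 if there are none. The supports are disjoint, so the $\zeta_i$ are fixed by the conditioning. The event in (4.1) requires $Z_{ji}\le\zeta_i$ for all these $i$, and $Z_{ji}\ge\zeta_i-1$ for at least $\nu$ of them.

For an exponential variable $Z$ and $\zeta\ge0$ we have $\Pr(\zeta-1\le Z\le\zeta)\le2\Pr(Z>\zeta)$. Hence

$$\mathbb E\Big([Z\le\zeta]\,(3/2)^{[Z\ge\zeta-1]}\Big)\le1.$$

Multiplying over $i$ and applying Markov's inequality proves (4.1).

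Take $\nu:=4(|\omega|+j)$. Since $(2/3)^4<1/5$, the sum of the bounds (4.1) is at most

$$2\sum_{l\ge0}(2/5)^l\sum_{j\ge2}5^{-j}=\tfrac16.$$

We can therefore fix $h$ so that all $Z_{ji}\le3j$, and every $P_\omega\subseteq\operatorname{int}D$ has fewer than $8(|\omega|+j)$ tight indices on each level $j$.

Now let $P'=P_\omega$ and $\mathcal I$ be as in Lemma 3.2, and denote the depth by $r$. For $I\in\mathcal I$ there is a direction $\theta$ with $\langle\theta,q(I)\rangle\ge h_D(\theta)$. By Lemma 3.1 we can take $\theta\in I$. Since $h_D$ is $C^2$ on $I$, its linear interpolant exceeds it by $O(4^{-r})$. The interpolant of $h_{P'}$ is $\langle\cdot,q(I)\rangle$. So $h_D-h_{P'}\le c_34^{-r}$ at one endpoint of $I$, for a constant $c_3$.

For large $r$, let $j\le r$ be maximal with $\varepsilon_j\ge c_34^{-r}$. Then $2^{r-j}=O(r^{3/2})$. Every $I\in\mathcal I$ has an endpoint in a tight core of level $j$, and each core contains $O(2^{r-j})$ endpoints. Therefore

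$$|\mathcal I|=O\big((|\omega|+r)\,r^{3/2}\big)\le L^{O(1)}.$$

For bounded $r$ the set $\mathcal I$ has bounded size. Lemma 3.2 gives $N\le L^{O(1)}$. $\square$

Like a circle, this body needs of the order of $\eta^{-1/2}$ edges for a polygonal approximation within $\eta$. Its tractability thus has a different cause from that in Example 4.1: no polygon with a short encoding can follow its boundary closely in many places without crossing it. In contrast to smoothed analysis [16], the body is fixed once, and the bound holds for all instances, including those chosen with knowledge of $D$.

## 5. Discussion

Theorem 2.1 does not depend on the dimension. This gives a companion to Theorem 3.1 for polyhedral constraints. If $D\subseteq\mathbb R^k$ is a polytope with $N$ known facets, (F) can be decided by $N$ linear programs, one for each vertex of the polar. Containment problems of this kind are known to be hard in general (see Freund & Orlin [10], Kellner [15]). The next theorem locates the hardness in *every* polytope with a short description and many facets.

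**THEOREM 5.1.** *There is an absolute constant $c$ with the following property. Let $D\subseteq\mathbb R^k$ be a polytope with $0\in\operatorname{int}D$, with $N$ facets and with a description of size $L$. Then the conclusion of Theorem 3.1 holds for $1\le m\le\log N-c\log L$, with $T$ mapping into $\mathbb R^k$.*

*Proof.* Let $R:=D^\circ$ and let $X$ be the set of its $N$ vertices. They have width 0 and size $L^{O(1)}$. For a suitable $M=2^{L^{O(1)}}$, the function $\sum_iM^it_i$ takes distinct values on $X$. After an affine rescaling it satisfies the hypotheses of Theorem 2.1 with $d=L^{O(1)}$.

Put $P:=(R_\Phi)^\circ\cap2D$. If $\Phi$ is unsatisfiable, then $P=D$. Otherwise $P\not\subseteq D$. In that case some vertex $v$ of $P$ and some $t\in X$ satisfy $\langle t,v\rangle\ge1+\delta$, where $\delta=2^{-L^{O(1)}}$ can be fixed in advance. Output an instance with $T(G)=P/(1+\delta)$. $\square$

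Several questions remain.

The reductions are nonuniform. Their advice records the slow instance, the hash functions and the affine hull in Lemma 2.3. We do not know whether a uniform version exists when slow instances can be generated efficiently.

Our optimality statement concerns the bisection rule of Algorithm 3.1. The method of [22] leaves the choice of cuts open, and we make no claim about other choices.

The body of Theorem 4.1 is not explicit, and the algorithm reaches it through an oracle. We do not know whether a positively curved $C^2$ body with a polynomial membership test can be tractable on the linear instances.

Finally, the planar hypothesis enters Theorem 3.1 through Lemma 3.1, which forces the caps $C_I$ to be small in every direction. In three or more dimensions caps can be long and thin, and one linear function need not tell them apart. Whether a single method is optimal for every curved $D$ in higher dimensions is open.

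## References

1. Balas, E. (1998), Disjunctive Programming: Properties of the Convex Hull of Feasible Points, *Discrete Applied Mathematics* **89**, 3–44.
2. Barak, B., M. Braverman, X. Chen and A. Rao (2013), How to Compress Interactive Communication, *SIAM Journal on Computing* **42**, 1327–1363.
3. Beier, R. and B. Vöcking (2006), Typical Properties of Winners and Losers in Discrete Optimization, *SIAM Journal on Computing* **35**, 855–881.
4. Bodirsky, M., P. Jonsson and T. von Oertzen (2012), Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* **8**(4).
5. Burkard, R. E., H. W. Hamacher and G. Rote (1991), Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming, *Naval Research Logistics* **38**, 911–924.
6. Daskalakis, C., I. Diakonikolas and M. Yannakakis (2016), How Good Is the Chord Algorithm?, *SIAM Journal on Computing* **45**, 811–858.
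7. Faenza, Y., S. Fiorini, R. Grappe and H. R. Tiwary (2015), Extended Formulations, Nonnegative Factorizations, and Randomized Communication Protocols, *Mathematical Programming* **153**, 75–94.
8. Feige, U., P. Raghavan, D. Peleg and E. Upfal (1994), Computing with Noisy Information, *SIAM Journal on Computing* **23**, 1001–1018.
9. Fiorini, S., T. Rothvoß and H. R. Tiwary (2012), Extended Formulations for Polygons, *Discrete and Computational Geometry* **48**, 658–668.
10. Freund, R. M. and J. B. Orlin (1985), On the Complexity of Four Polyhedral Set Containment Problems, *Mathematical Programming* **33**, 139–145.
11. Goyal, V. and R. Ravi (2013), An FPTAS for Minimizing a Class of Low-Rank Quasi-Concave Functions over a Convex Set, *Operations Research Letters* **41**, 191–196.
12. Hillestad, R. J. and S. E. Jacobsen (1980), Linear Programs with an Additional Reverse Convex Constraint, *Applied Mathematics and Optimization* **6**, 257–269.
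13. Hrubeš, P. (2020), On ε-Sensitive Monotone Computations, *Computational Complexity* **29**(2).
14. Impagliazzo, R. and R. Paturi (2001), On the Complexity of k-SAT, *Journal of Computer and System Sciences* **62**, 367–375.
15. Kellner, K. (2015), Containment Problems for Projections of Polyhedra and Spectrahedra, arXiv:1509.02735.
16. Kelner, J. A. and E. Nikolova (2007), On the Hardness and Smoothed Complexity of Quasi-Concave Minimization, *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 472–482.
17. Matsui, T. (1996), NP-Hardness of Linear Multiplicative Programming and Related Problems, *Journal of Global Optimization* **9**, 113–119.
18. Newman, I. (1991), Private vs. Common Random Bits in Communication Complexity, *Information Processing Letters* **39**, 67–71.
19. Nisan, N. (1993), The Communication Complexity of Threshold Gates, in *Combinatorics, Paul Erdős Is Eighty*, Vol. 1, 301–315.
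20. Pardalos, P. M. and S. A. Vavasis (1991), Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *Journal of Global Optimization* **1**, 15–22.
21. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
22. Thach, P. T., R. E. Burkard and W. Oettli (1991), Mathematical Programs with a Two-Dimensional Reverse Convex Constraint, *Journal of Global Optimization* **1**, 145–154.
23. Tuy, H. (1987), Convex Programs with an Additional Reverse Convex Constraint, *Journal of Optimization Theory and Applications* **52**, 463–486.
24. Wegman, M. N. and J. L. Carter (1981), New Hash Functions and Their Use in Authentication and Set Equality, *Journal of Computer and System Sciences* **22**, 265–279.
25. Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* **43**, 441–466.
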